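# Provable Self-Play with a Single Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, self-play often means that one policy is matched against a copy of itself. In theory, it has meant that a learner controls two policies. We ask whether one is enough. We study symmetric zero-sum Markov games in which both players must sample independently from the same Markov policy in every episode.

This restriction leaves large blind spots. Testing whether a given policy is exploitable can take exponentially many episodes in the horizon. Reward-free exploration remains possible with polynomially many episodes, but it becomes NP-hard.

Nevertheless, a single policy can learn to be unexploitable. We give a polynomial-time algorithm with $\tilde O(\sqrt T)$ regret against best responses after $T$ steps. A second algorithm finds an equilibrium with sample complexity that is optimal in the numbers of states and actions and in the accuracy, up to logarithmic factors. The two-policy picture of Bai and Jin (2020) is thus reversed: optimism can be made efficient, while reward-free exploration is intractable.

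## 1 Introduction

Many competitive games treat their two players alike. A natural way to train an agent for such a game is to put the same policy in both seats and show each copy the position from its own side. We call this *mirror self-play*.

The theory of self-play in Markov games gives the learner more freedom. In the model of Bai and Jin (2020), the learner deploys two unrelated policies. Their algorithm VI-ULCB has $\tilde O(\sqrt T)$ regret, but calls a PPAD-hard subroutine. Their algorithm VI-Explore runs in polynomial time and has $\tilde O(T^{2/3})$ regret. It has the two players cooperate to visit every reachable state, and then solves the estimated game. Later efficient algorithms with $\tilde O(\sqrt T)$ regret let the players draw correlated actions (Xie et al., 2020; Liu et al., 2021).

Two copies of one policy cannot cooperate in this way. Suppose that a position looks the same from both seats, and that play continues only if one player goes left and the other goes right. Two copies succeed with probability at most $1/2$, so they pass $n$ such positions with probability at most $2^{-n}$. An outside opponent can pass them all against a policy that goes left. It can therefore lead the agent to states that training could never have visited. This raises the question:

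> *Can a policy that only ever plays against itself efficiently learn to withstand every opponent?*

| Task | Two policies | One policy (this paper) |
|---|---|---|
| Regret | $\tilde O(\sqrt T)$, with a general-sum oracle or correlated actions | $\tilde O(\sqrt{H^5S^2A^2T})$ in polynomial time (Theorem 3) |
| Testing a given policy | Polynomially many episodes | At least $2^{H-3}$ episodes (Theorem 4) |
| Reward-free exploration | Polynomial episodes and time | $\tilde O(H^4S^2A^2/\epsilon^2)$ episodes, but NP-hard (Theorem 5) |
| Finding an $\epsilon$-equilibrium | $\tilde O(H^5SA/\epsilon^2)$ episodes by V-learning | $\tilde O(H^5SA/\epsilon^2)$ episodes (Theorem 6) |

*Table 1: Symmetric games with horizon $H$, $S$ states per step and $A$ actions per player.*

**Our contribution.** We answer the question affirmatively, and identify two standard tasks that do not survive the restriction.

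- We give a mirror self-play algorithm with $\tilde O(\sqrt T)$ regret. It makes no reachability assumption and solves only zero-sum matrix games.
- We show that mirror self-play can need exponentially many episodes to test a given policy. Solving an estimated model can fail for equally long, even if the model is exact at all states but one.
- We prove a computational–statistical gap. Polynomially many mirror episodes suffice to solve the game for all reward functions at once, but no polynomial-time algorithm can collect them unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- We show that, for finding an equilibrium, the restriction costs at most $\mathrm{poly}(H)$ and logarithmic factors in minimax sample complexity.

### 1.1 Related Work

**Self-play in Markov games.** The closest work is Bai and Jin (2020), whose regret and confidence bounds we use. Symmetric bimatrix games have symmetric equilibria (Nash, 1951), so one could adapt VI-ULCB to a single policy, but its general-sum oracle would remain. Xie et al. (2020) and Liu et al. (2021) replace that oracle by a coarse correlated equilibrium, which independent copies cannot play. Jin et al. (2022) train a separate exploiter.

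Loftin et al. (2021) explore with optimistic maximin policies and evaluate pessimistic ones. We borrow this separation. Their bound concerns the evaluated policies, whereas regret here is charged to the policies that are played. Recent last-iterate guarantees concern matrix games (Hait et al., 2026; Zhang, 2026a) or assume bounded hitting times (Zhang, 2026b).

**Symmetric games.** One no-regret learner playing against itself solves a symmetric zero-sum matrix game, a fact used for preference learning by Swamy et al. (2024). Ablin and Cohen (2025) study symmetric Markov games against an external opponent. Gleave et al. (2020) show empirically that agents trained by self-play can be defeated by opponents that create unfamiliar situations. We know of no earlier study of exploration under the mirror restriction.

**Reward-free exploration.** Jin et al. (2020) solve this problem for MDPs in polynomial time, and VI-Explore extends their method to games. Our hardness result shows that this extension depends on having two policies.

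## 2 Preliminaries

We consider an episodic zero-sum Markov game with horizon $H$ and state sets $\mathcal S_h$ of size at most $S$. Both players have the action set $[A]$. The transitions $\mathbb P_h$ and the deterministic rewards $r_h\in[-1,1]$ are unknown.

The game is *symmetric* if each $\mathcal S_h$ has a known involution $s\mapsto\bar s$ such that

$$r_h(\bar s,b,a)=-r_h(s,a,b),\qquad \mathbb P_h(\bar s'\mid\bar s,b,a)=\mathbb P_h(s'\mid s,a,b). \tag{1}$$

The state $\bar s$ is the position $s$ seen from the other seat. We call $s$ *balanced* if $\bar s=s$.

We write $[\mathbb P_hV](s,a,b)$ for the expectation of $V$ at the next state, $\mathrm{val}(M)$ for the value of a matrix game $M$, and $L_h=H-h+1$.

**Policies and best responses.** Policies are Markov and may be randomized. Let $V_h^{\mu,\dagger}$ be the value of a max-player policy $\mu$ against a best response. Define $V_h^{\dagger,\nu}$ likewise for a min-player policy $\nu$.

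The mirror image of $\pi$ is $\bar\pi_h(\cdot\mid s)=\pi_h(\cdot\mid\bar s)$. Reflecting trajectories and using (1) gives

$$V_h^{\pi,\dagger}(s)=-V_h^{\dagger,\bar\pi}(\bar s). \tag{2}$$

**Mirror self-play and regret.** In episode $k$, an adversary announces an initial state $s_1^k$. The learner then chooses one policy $\pi^k$, possibly at random. The max-player follows $\pi^k$ and the min-player follows $\bar\pi^k$, with independent action draws. The learner observes the trajectory.

**Definition 1 (Regret).** Let $\mathrm{Gap}(\pi;s)=V_1^{\dagger,\bar\pi}(s)-V_1^{\pi,\dagger}(s)$. The regret after $K$ episodes, or $T=KH$ steps, is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{Gap}(\pi^k;s_1^k).$$

This is the regret of Bai and Jin for the pairs $(\pi^k,\bar\pi^k)$. In Sections 4 and 5 the initial state is fixed, and we write $\mathrm{Gap}(\pi)$. Throughout, $p$ is a failure probability and $\iota=\log(4HSAK/p)$.

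### 2.1 Games without balanced states

Any zero-sum Markov game can be made symmetric. Pad the action sets to equal size, and add a copy of every state with the seats exchanged. A policy on the doubled state space is then an arbitrary pair of policies for the original game. Our model therefore contains ordinary self-play with independent policies.

The doubled game has no balanced states. The new difficulties arise at balanced states, where both players must use the same action distribution.

## 3 Main Results

We describe the algorithm in Section 3.1 and state its guarantee in Section 3.2.

### 3.1 Algorithm description

At each state, VI-ULCB has an upper payoff matrix $P$ and a lower payoff matrix $Q\le P$. For mixed actions $x,y$, consider

$$\text{the gap }\ \max_a(Py)_a-\min_b(x^\top Q)_b\qquad\text{and the width }\ x^\top(P-Q)y.$$

The gap bounds what the pair can lose, and the width measures the uncertainty it encounters. They are equal at a Nash equilibrium of the general-sum game $(P,Q)$. Bai and Jin note that a ratio of $1+1/H$ is enough for their analysis. A constant ratio larger than one would compound exponentially over the horizon.

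We ask for two different things. The width must be nearly as large as $\mathrm{val}(P)-\mathrm{val}(Q)$, while the ratio of gap to width may be as large as $O(H)$. A short sequence of zero-sum games achieves both.

> **Algorithm 1: Cascade$(P,Q,\eta)$**
>
> 1. Set $W=P-Q$, $R=(P+Q)/2$ and $w=\mathrm{val}(P)-\mathrm{val}(Q)$. Let $W_{\max}$ be the largest entry of $W$, and let $J=\lfloor\log_2(W_{\max}/w)\rfloor+1$.
> 2. Let $x_0$ be an optimal row strategy for $P$ and $y_0$ an optimal column strategy for $Q$.
> 3. For $t=0,\dots,J-1$, let $(x_{t+1},y_{t+1})$ solve the zero-sum game
> $$M_t(a,b)=\eta R(a,b)+(Wy_t)_a-(x_t^\top W)_b,$$
> and set $c_t=x_{t+1}^\top Wy_t+x_t^\top Wy_{t+1}$.
> 4. Set $d_0=\max\{c_0,2w\}$, $d_t=c_t$ for $0<t<J$, and $d_J=2W_{\max}$. Let $\tau$ maximize $(2\eta)^td_t$.
> 5. Return $(x,y)=Z^{-1}\sum_{i=0}^{J-\tau}\eta^i(x_{\tau+i},y_{\tau+i})$, where $Z=\sum_{i=0}^{J-\tau}\eta^i$.

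**Lemma 2 (Cascade).** *Suppose that $P\ge Q$ entrywise, $w>0$ and $0<\eta\le1/4$. Then the output satisfies*

$$x^\top Wy\ge(1-\eta)^2w,\qquad \max_a(Py)_a-\min_b(x^\top Q)_b\le\frac6\eta\,x^\top Wy. \tag{3}$$

*If $Q=-P^\top$, one may take $y_t=x_t$ throughout, so that $y=x$.*

Mixing a chain of responses is an idea from approximate equilibrium computation (Daskalakis et al., 2009). Here each response also solves the zero-sum part $R$, so the guarantee does not depend on the size of $R$. With $\eta=1/4$, the lemma gives a constant-factor solution to the approximation problem of Bai and Jin.

We use $\eta=1/(4H)$ and call the resulting policy *bold*. The bold policy explores well. However, an opponent may steer it into states of large width, where it can lose a great deal. We therefore switch to a *safe* policy wherever the width exceeds a threshold. The threshold is redrawn in each episode from a heavy-tailed distribution.

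**Estimates.** Record each observed transition $(s,a,b,r,s')$ together with its image $(\bar s,b,a,-r,\bar s')$. Let $\hat{\mathbb P},\hat r$ be the empirical model of these records. Let $N_h(s,a,b)$ count the earlier episodes that visited $(s,a,b)$ or $(\bar s,b,a)$ at step $h$, and set

$$\beta_h(s,a,b)=\min\Big\{2H,\ 3H\sqrt{S\iota/N_h(s,a,b)}\Big\}.$$

For an unvisited triple, take $\beta=2H$, $\hat r=0$ and $\hat{\mathbb P}$ uniform. The empirical model satisfies (1).

> **Algorithm 2: Mirror Value Iteration (Mirror-VI), one episode**
>
> 1. Set $V^{\rm up}_{H+1}=V^{\rm low}_{H+1}=0$. For $h=H,\dots,1$, perform steps 2–4.
> 2. Compute
> $$Q_h^{\rm up}=\min\{\hat r_h+\hat{\mathbb P}_hV_{h+1}^{\rm up}+\beta_h,\ L_h\},\qquad Q_h^{\rm low}=\max\{\hat r_h+\hat{\mathbb P}_hV_{h+1}^{\rm low}-\beta_h,\ -L_h\}.$$
> 3. For every $s$, let $\pi_h^{\rm safe}(\cdot\mid s)$ be an optimal row strategy for $Q_h^{\rm low}(s)$.
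> 4. For one representative $s$ of each pair $\{s,\bar s\}$:
>    - Compute $(x,y)=\text{Cascade}(Q_h^{\rm up}(s),Q_h^{\rm low}(s),1/(4H))$. Set $\pi_h^{\rm bold}(\cdot\mid s)=x$ and $\pi_h^{\rm bold}(\cdot\mid\bar s)=y$.
>    - With $u=\mathrm{val}(Q_h^{\rm up}(s))$ and $\ell=\mathrm{val}(Q_h^{\rm low}(s))$, set
>    $$\Delta_h(s)=\Delta_h(\bar s)=\max\{u-\ell,\ x^\top(Q_h^{\rm up}-Q_h^{\rm low})(s)\,y\}.$$
>    - Set $V_h^{\rm up}(s)=(1-t)u+tL_h$ and $V_h^{\rm low}(s)=(1-t)\ell-tL_h$, with $t\in[0,1]$ chosen so that their difference is $\Delta_h(s)$.
>    - Set $V_h^{\rm up}(\bar s)=-V_h^{\rm low}(s)$ and $V_h^{\rm low}(\bar s)=-V_h^{\rm up}(s)$.
> 5. Receive $s_1$. Draw $U$ uniformly from $(0,1]$, and set $\theta=\Delta_1(s_1)/(H^2U)$.
> 6. Let $\pi$ equal $\pi^{\rm bold}$ where $\Delta_h(s)\le\theta$, and $\pi^{\rm safe}$ elsewhere. Play $\pi$ against $\bar\pi$.

### 3.2 Guarantees for symmetric Markov games

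**Theorem 3 (Regret bound for Mirror-VI).** *In every symmetric zero-sum Markov game, with probability at least $1-p$, Algorithm 2 satisfies*

$$\mathrm{Regret}(K)=O\Big(\sqrt{H^5S^2A^2T\iota^5}\Big).$$

*Each episode requires solving $O(HS\log(2HK))$ zero-sum matrix games of size $A\times A$.*

The proof is in Appendix A. Up to logarithmic factors, the bound is $H$ times that of VI-ULCB, which uses two policies and a general-sum oracle.

**Why the threshold works.** When the bold policy plays itself, $\Delta_h(s_h)$ is a nonnegative supermartingale. Its running maximum therefore exceeds its initial value by only a logarithmic factor in expectation. As a result, the threshold preserves a polynomial fraction of the information in bold play.

Against another opponent, the width need not be a supermartingale. The threshold then caps the additional loss at each step. These losses add over the horizon and do not multiply.

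**Runtime.** The proof allows $Q^{\rm up}$ to be rounded up, and $Q^{\rm low}$ down, to multiples of $1/K$. Within Cascade, the previous iterate enters the next linear program only through its objective and right-hand side. All bit lengths therefore remain polynomial.

## 4 The Limits of Explore-then-Exploit

VI-Explore first learns a model that evaluates all policies accurately, and then plays an equilibrium of that model. Both steps break down under mirror self-play.

**Theorem 4 (Blind spots).** *For each $H\ge3$ there are two symmetric games with deterministic transitions, three actions and at most three states per step. They differ at only one state, which is balanced. A mirror self-play algorithm needs at least $2^{H-3}$ episodes to do either of the following with probability $3/4$ in both games:*

1. *decide whether a given policy $\pi^\circ$ has $\mathrm{Gap}(\pi^\circ)=0$ or $\mathrm{Gap}(\pi^\circ)\ge1$;*
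2. *output a policy with gap below $1/2$ by Nash value iteration on a symmetric model that is exact at all the other states.*

With two policies, the first task is an ordinary MDP problem. The second part shows that playing perfectly in all familiar positions is not enough. To be safe, the agent must depart from the true equilibrium so as to discourage the opponent from entering unfamiliar ones. The pessimistic policy $\pi^{\rm safe}$ does this.

One may hope to repair VI-Explore by planning pessimistically. A *reward-free mirror algorithm* first explores by mirror self-play without seeing rewards. It then receives a reward function satisfying (1) and outputs a policy without further play.

**Theorem 5 (Reward-free exploration).**

1. *There is a reward-free mirror algorithm that uses $\tilde O(H^4S^2A^2/\epsilon^2)$ episodes and, with probability at least $1-p$, returns a policy with gap at most $\epsilon$ for every reward function simultaneously.*
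2. *Suppose that a reward-free mirror algorithm explores in time $\mathrm{poly}(H,S,A)$, and achieves gap at most $1/3$ with probability $3/4$ for each fixed game and reward function. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for deterministic transitions, three states per step and unlimited planning time.*

The proofs are in Appendix B. Steering two copies of a policy to a target state encodes the maximum clique problem, and a reward revealed later can make that target important. Mirror-VI avoids this problem because it explores only what matters for the actual reward.

## 5 Towards the Optimal Sample Complexity

By Section 2.1, our model contains episodic MDPs. Finding an $\epsilon$-optimal policy in an MDP requires $\Omega(H^3SA/\epsilon^2)$ episodes, under mild conditions on the parameters (Domingues et al., 2021). If only the final policy is evaluated, mirror self-play matches this bound in $S$, $A$ and $\epsilon$.

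**Theorem 6 (PAC bound).** *A polynomial-time mirror self-play algorithm outputs, after $\tilde O(H^5SA/\epsilon^2)$ episodes, a Markov policy with gap at most $\epsilon$, with probability at least $1-p$.*

The algorithm, given in Appendix C, is an adaptation of monotone V-learning (Bai et al., 2020; Jin et al., 2021), with the stages of Zhang et al. (2020). The usual analysis cancels the rewards of two learners against each other. A balanced state has only one learner, and we use the symmetry of its play to cancel the rewards in expectation.

## 6 Conclusion

A single Markov policy playing against itself can efficiently learn an unexploitable strategy, and can have $\tilde O(\sqrt T)$ regret while doing so. This holds although the same protocol can neither test a given policy with few episodes nor explore efficiently without rewards.

We do not know the optimal regret of mirror self-play. In particular, we have not shown that the factor $S^2A^2$ in Theorem 3 can be reduced to $SA$. Our negative results use the Markov restriction: copies with memory could each flip a coin at the start, and would take different roles with probability $1/2$.

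## A Proofs for Section 3

### A.1 Proof of Lemma 2

We have $W_{\max}\ge w$, so $J\ge1$. Also $(2\eta)^Jd_J<2w\le d_0$, so $\tau<J$.

**Width.** Since $W\ge0$, keeping three terms of the double sum gives

$$Z^2x^\top Wy\ge x_\tau^\top Wy_\tau+\eta c_\tau.$$

If $\tau=0$, then $x_0^\top Py_0\ge\mathrm{val}(P)$ and $x_0^\top Qy_0\le\mathrm{val}(Q)$. The right side is therefore at least $w+\eta c_0\ge\max\{w,\eta d_0\}$.

If $\tau\ge1$, the right side is at least $\eta d_\tau$, and $2\eta d_\tau\ge(2\eta)^\tau d_\tau\ge d_0\ge2w$. In both cases,

$$Z^2x^\top Wy\ge\max\{w,\eta d_\tau\}. \tag{4}$$

Since $Z\le1/(1-\eta)$, this proves the first inequality in (3).

**Gap.** Fix actions $a,b$ and put

$$G_t=(Ry_t)_a-(x_t^\top R)_b,\qquad F_t=(Wy_t)_a+(x_t^\top W)_b\ge0.$$

Then $(Py_t)_a-(x_t^\top Q)_b=G_t+F_t/2$. The equilibrium condition $(M_ty_{t+1})_a\le(x_{t+1}^\top M_t)_b$ rearranges to

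$$\eta G_{t+1}+F_t\le c_t\le d_t\qquad(t<J). \tag{5}$$

Moreover $F_J\le d_J$.

We claim that $G_\tau+F_\tau/2\le2d_\tau+F_\tau$. For $\tau=0$, this follows from

$$G_0-F_0/2=(Qy_0)_a-(x_0^\top P)_b\le-w.$$

For $\tau\ge1$, inequality (5) and the choice of $\tau$ give $G_\tau\le d_{\tau-1}/\eta\le2d_\tau$.

The choice of $\tau$ also gives $\eta^id_{\tau+i}\le2^{-i}d_\tau$. Hence

$$\begin{aligned}
Z\big[(Py)_a-(x^\top Q)_b\big]
&\le2d_\tau+\sum_{i=0}^{J-\tau-1}\eta^i(F_{\tau+i}+\eta G_{\tau+i+1})+\eta^{J-\tau}F_J\\
&\le2d_\tau+\sum_{i=0}^{J-\tau}\eta^id_{\tau+i}\le4d_\tau.
\end{aligned}$$

By (4), the gap is at most $(4Z/\eta)\,x^\top Wy\le(6/\eta)\,x^\top Wy$.

**Symmetry.** If $Q=-P^\top$, an optimal row strategy for $P$ is an optimal column strategy for $Q$. So we may take $y_0=x_0$. Furthermore, $W$ is symmetric and $R$ is antisymmetric. Thus $x_t=y_t$ makes $M_t$ antisymmetric, and any optimal row strategy for $M_t$ is also an optimal column strategy. ∎

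### A.2 Proof of Theorem 3

**Notation and basic properties.** Write $W_h=Q_h^{\rm up}-Q_h^{\rm low}$ and $\Delta_{H+1}=0$. Backward induction gives

$$Q_h^{\rm up}(\bar s)=-Q_h^{\rm low}(s)^\top,\qquad -L_h\le V_h^{\rm low}\le V_h^{\rm up}\le L_h.$$

At a balanced state we therefore have $x=y$ and $\ell=-u$, so the assignments in step 4 are consistent. By the same symmetry, (3) holds at every state for the pair $(\pi^{\rm bold},\bar\pi^{\rm bold})$, whether or not that state was the representative.

An entry of $W_h$ is at least $\beta_h$ unless both estimates are clipped, in which case it equals $2L_h$. Hence

$$K^{-1/2}\le W_h\le2H,\qquad K^{-1/2}\le u-\ell\le\Delta_h\le2H.$$

So Cascade is applicable and has $J=O(\log(2HK))$, which proves the claim about computation. Put $\Lambda=1+\log(2H^3\sqrt K)\le4\iota$.

**Concentration.** Call an episode *good* if, at its start,

$$|\hat r_h-r_h|+|(\hat{\mathbb P}_h-\mathbb P_h)V|\le\beta_h \tag{6}$$

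at every triple, for every $h$ and every $V$ with $\|V\|_\infty\le H-1$.

The empirical distribution of $N$ samples on $S$ points has $\ell_1$ error at least $t$ with probability at most $2^Se^{-Nt^2/2}$ (Weissman et al., 2003). By (1), visits to a triple and reflected visits to its image sample the same law. If a triple equals its image, our estimate is the symmetrized empirical distribution, which has no larger error. A union bound over triples, steps and sample sizes gives error at most $3\sqrt{S\iota/N}$ throughout, with probability at least $1-p/3$. Inequality (6) is automatic when $\beta_h=2H$. Thus all episodes are good with probability at least $1-p/3$.

In a good episode,

$$0\le Q_h^{\rm up}-(r_h+\mathbb P_hV^{\rm up}_{h+1})\le3\beta_h,\qquad 0\le(r_h+\mathbb P_hV^{\rm low}_{h+1})-Q_h^{\rm low}\le3\beta_h. \tag{7}$$

Clipping preserves these inequalities because the expressions in parentheses lie in $[-L_h,L_h]$. The bound $2\beta_h$ would suffice without rounding. Adding the two inequalities gives

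$$\mathbb P_h\Delta_{h+1}\le W_h\le\mathbb P_h\Delta_{h+1}+6\beta_h. \tag{8}$$

The next two lemmas compare the cost of an episode with the information it provides, in the spirit of Russo and Van Roy (2018). Let $\mathbb E_k$ denote expectation given the history and $s_1^k$, before $U$ is drawn. Within an episode, abbreviate $\Delta=\Delta_1(s_1)$, and let $\beta_h$ denote the bonus of the triple visited at step $h$.

**Lemma 7 (Cost).** *In a good episode,*

$$\mathrm{Gap}(\pi;s_1)\le\Delta+48H^2\min\{\theta,2H\},\qquad \mathbb E_k\,\mathrm{Gap}(\pi;s_1)\le49\Lambda\Delta.$$

*Proof.* Let $\theta'=\min\{\theta,2H\}$. We first show that, at every state,

$$\min_b\big(\pi_h(\cdot\mid s)^\top Q_h^{\rm low}(s)\big)_b\ge V_h^{\rm low}(s)-24H\theta'. \tag{9}$$

Where $\pi$ is safe, the left side equals $\ell\ge V_h^{\rm low}(s)$. Where $\pi$ is bold, we have $\max_a(Q_h^{\rm up}(s)y)_a\ge u\ge V_h^{\rm low}(s)$ and $x^\top W_h(s)y\le\Delta_h(s)\le\theta'$. So (9) follows from (3).

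Backward induction with (7) and (9) gives $V_1^{\pi,\dagger}\ge V_1^{\rm low}-24H^2\theta'$. Applying this at $s_1$ and $\bar s_1$, and using (2), proves the first claim. The second follows from

$$\mathbb E_k\theta'=\frac{\Delta}{H^2}\Big(1+\log\frac{2H^3}{\Delta}\Big)\le\frac{\Lambda\Delta}{H^2}.\qquad∎$$

**Lemma 8 (Information).** *In a good episode, $\Delta^2\le144H^3\Lambda\;\mathbb E_k\sum_h\beta_h^2$.*

*Proof.* Let $\mathbb E^{\rm b}$ refer to a trajectory of $\pi^{\rm bold}$ against its mirror image in the true game, started at $s_1$. By (3) and the definition of $\Delta_h$,

$$x^\top W_h(s)y\le\Delta_h(s)\le(1-\eta)^{-2}x^\top W_h(s)y. \tag{10}$$

Iterate the upper bounds in (8) and (10). Since $(1-\eta)^{-2H}\le2$, we obtain

$$\Delta\le12\,\mathbb E^{\rm b}\sum_h\beta_h. \tag{11}$$

The lower bounds in (8) and (10) show that $\Delta_h(s_h)$ is a nonnegative supermartingale along this trajectory. Let $m_h=\max_{j\le h}\Delta_j(s_j)$, which lies in $[\Delta,2H]$. The maximal inequality gives $\Pr(m_h\ge t)\le\Delta/t$. Integrating over $t$ yields

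$$\mathbb E^{\rm b}m_h\le\Delta\big(1+\log(2H/\Delta)\big)\le\Lambda\Delta. \tag{12}$$

Draw the bold trajectory independently of $U$. Couple the actual trajectory to follow it until the first state with $\Delta_h(s_h)>\theta$. This is a valid coupling because $\Delta_h(s)=\Delta_h(\bar s)$, so both seats play boldly until then.

The two trajectories have the same triple at step $h$ whenever $m_h\le\theta$. Given the bold trajectory, this event has probability $\Delta/(H^2m_h)$. By the Cauchy–Schwarz inequality, (11) and (12),

$$\mathbb E_k\sum_h\beta_h^2\ \ge\ \frac{\Delta}{H^2}\,\mathbb E^{\rm b}\sum_h\frac{\beta_h^2}{m_h}\ \ge\ \frac{\Delta}{H^2}\cdot\frac{(\mathbb E^{\rm b}\sum_h\beta_h)^2}{\mathbb E^{\rm b}\sum_hm_h}\ \ge\ \frac{\Delta^2}{144H^3\Lambda}.\qquad∎$$

*Proof of Theorem 3.* For adapted variables $X_k\in[0,B]$, each of the following holds with probability at least $1-\delta$:

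$$\sum_kX_k\le2\sum_k\mathbb E_kX_k+B\log\frac1\delta,\qquad \sum_k\mathbb E_kX_k\le2\sum_kX_k+2B\log\frac1\delta. \tag{13}$$

These are the usual exponential supermartingale bounds, using $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

Each visit increases the corresponding count by one. Therefore

$$\sum_{k,h}(\beta_h^k)^2\le HSA^2\big(4H^2+9H^2S\iota(1+\log K)\big).$$

Applying the second bound in (13) with $B=4H^3$, we get, with probability at least $1-p/3$,

$$\sum_k\mathbb E_k\sum_h(\beta_h^k)^2=O(H^3S^2A^2\iota^2). \tag{14}$$

If all episodes are good, Lemma 8 now gives $\sum_k(\Delta^k)^2=O(H^6S^2A^2\iota^3)$. Finally, apply the first bound in (13) to the gaps, with $B=2H$ and $\delta=p/3$. By Lemma 7,

$$\mathrm{Regret}(K)\le98\Lambda\sqrt{K\sum_k(\Delta^k)^2}+O(H\iota)=O\Big(\sqrt{H^6S^2A^2K\iota^5}\Big).$$

Substituting $T=KH$ completes the proof. ∎

## B Proofs for Section 4

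Both lower bounds use the following construction. Let $\mathcal G$ be a simple graph on $[A]$, let $n=H-2$, and let $j\in\{1,2\}$ be a secret.

- Steps $1,\dots,n$ each have a *gate*, and play starts at the first gate. If $\{a,b\}$ is an edge of $\mathcal G$, play advances. Otherwise it enters an absorbing *draw* state.
- Passing all the gates leads to the *vault* at step $n+1$. From there, play moves to *win* if $a=j\ne b$, to *loss* if $b=j\ne a$, and to draw otherwise.
- At step $H$, the reward is $1$ at win and $-1$ at loss. The gate rewards are specified below. All other rewards are zero.

The involution exchanges win and loss and fixes every other state.

Let $E$ be the adjacency matrix of $\mathcal G$. A policy that plays $x_h$ at gate $h$ reaches the vault, against its mirror image, with probability

$$\prod_{h=1}^nx_h^\top Ex_h. \tag{15}$$

The runs of an algorithm under the two secrets can be coupled to agree until the vault is first visited. Also, every policy plays $j$ at the vault with probability at most $1/2$ for at least one $j\in\{1,2\}$. Under that secret, an opponent who plays $j$ earns at least $1/2$ from the vault.

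### B.1 Proof of Theorem 4

Take $A=3$, and let $\{1,2\}$ be the only edge. With $\alpha=1/(4n)$, give every gate the reward matrix

$$M=\begin{pmatrix}0&\alpha&-\alpha\\-\alpha&0&1-2\alpha\\ \alpha&-(1-2\alpha)&0\end{pmatrix}.$$

The vector $x^\star=(1-2\alpha,\alpha,\alpha)$ satisfies $Mx^\star=0$ and has full support. Every optimal strategy therefore lies in the kernel of $M$. Since $M$ has rank two, $x^\star$ is the only optimal strategy.

Each factor in (15) is at most $1/2$. With $K<2^{H-3}$ episodes, the vault is never visited with probability greater than $1/2$. On this event the output is the same under both secrets. It suffices to show that this output is wrong under at least one of them, since the two failure probabilities then sum to more than $1/2$.

Consider a policy that plays $x^\star$ at all gates. An opponent who plays action 2 at every gate has expected gate reward zero. It reaches the vault with probability $(1-2\alpha)^n\ge1/2$.

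For part 1, let $\pi^\circ$ play $x^\star$ at the gates and action 1 at the vault. If $j=1$, no opponent has positive expected return, so the gap is zero. If $j=2$, the opponent above earns at least $1/2$. By (2), the gap is then at least $1$.

For part 2, note that balanced states have value zero in every symmetric model. The stage game at each gate is therefore $M$, and value iteration returns $x^\star$ there. Under one of the secrets, the opponent earns at least $\frac12\cdot\frac12$. The gap is then at least $1/2$. ∎

### B.2 Proof of Theorem 5

**Part 1.** Call a pair $(x,y)$ *admissible* at $s$ if $s$ is not balanced or $x=y$. Before each episode, set $D_{H+1}=0$ and compute

$$Y_h=\min\{2\beta_h+\hat{\mathbb P}_hD_{h+1},\ 2L_h\},\qquad D_h(s)=\max_{(x,y)\text{ admissible}}x^\top Y_h(s)y.$$

Stop if $D_1(s_1)\le\epsilon$. Otherwise play the maximizers, chosen at one representative of each pair $\{s,\bar s\}$ and reflected to the other. They form a single policy. Stop in any case after $K$ episodes.

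Assume the transition part of (6). Applying it to $D_{h+1}-L_{h+1}$ gives $Y_h\le3\beta_h+\mathbb P_hD_{h+1}$. Hence

$$D_1(s_1)^2\le\Big(3\,\mathbb E_k\sum_h\beta_h\Big)^2\le9H\,\mathbb E_k\sum_h\beta_h^2.$$

The bound (14) does not depend on which policies are played. So, with probability at least $1-p$, only $O(H^4S^2A^2\iota^2/\epsilon^2)$ episodes have $D_1(s_1)>\epsilon$. A budget $K$ of this order suffices for the stopping rule to be met.

Given a reward function $r$, run steps 2 and 3 of Algorithm 2 with $\hat r=r$, using $V_h^{\rm up}=\mathrm{val}(Q_h^{\rm up})$ and $V_h^{\rm low}=\mathrm{val}(Q_h^{\rm low})$. Output $\pi^{\rm safe}$. The argument of Lemma 7, with $\theta=0$, gives

$$\mathrm{Gap}(\pi^{\rm safe})\le(V_1^{\rm up}-V_1^{\rm low})(s_1).$$

It remains to show that $V_h^{\rm up}-V_h^{\rm low}\le D_h$. If this holds at step $h+1$, then $Q_h^{\rm up}-Q_h^{\rm low}\le Y_h$. Let $x$ be an optimal row strategy for $Q_h^{\rm up}(s)$ and $y$ an optimal column strategy for $Q_h^{\rm low}(s)$. At a balanced state we may take $y=x$, so the pair is admissible. Thus

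$$(V_h^{\rm up}-V_h^{\rm low})(s)\le x^\top(Q_h^{\rm up}-Q_h^{\rm low})(s)\,y\le D_h(s).$$

The events we used do not involve $r$, so the guarantee holds for all reward functions at once.

**Part 2.** Let $\omega$ be the clique number of $\mathcal G$. We use two known results.

- The maximum of $x^\top Ex$ over probability vectors $x$ is $1-1/\omega$ (Motzkin and Straus, 1965).
- For every $\gamma>0$, it is NP-hard to approximate the clique number of an $A$-vertex graph within a factor $A^{1-\gamma}$ (Zuckerman, 2007).

Fix an algorithm as in the statement. For $n\le A$, its exploration phase uses at most $A^c$ episodes, for some constant $c$. Let $q_n$ be the probability that it ever visits the vault. This probability does not depend on the secret. By (15), $q_n\le A^ce^{-n/\omega}$, so

$$n\ge\omega(c\log A+2)\quad\Longrightarrow\quad q_n\le1/4. \tag{16}$$

Conversely, suppose that $\mathcal G$ has a clique $C$ with $|C|\ge2n$. Give every gate the reward

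$$r(a,b)=\mathbf 1\{a\in C\}-\mathbf 1\{b\in C\}.$$

Consider any output policy, and a secret under which the opponent earns at least $1/2$ from the vault. Let the opponent play uniformly on $C$ at each gate and play the secret at the vault. Its rewards are never negative. If the output policy plays outside $C$ at a gate, the opponent immediately earns 1. If the output policy plays inside $C$, play advances with probability $1-1/|C|$.

By backward induction, the opponent earns at least

$$\tfrac12(1-1/|C|)^n\ge\tfrac14.$$

The gap is therefore at least $1/2$. By the coupling, the failure probabilities under the two secrets sum to at least $1-q_n$. Each is at most $1/4$, so

$$n\le\omega/2\quad\Longrightarrow\quad q_n\ge1/2. \tag{17}$$

Given $\mathcal G$, we can simulate the exploration phase in polynomial time without knowing any clique. By repetition, estimate $q_1,\dots,q_A$ to within $1/10$ with high probability. Let $n^\star$ be the largest $n$ whose estimate is at least $3/8$, or zero if there is none. By (16) and (17),

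$$\lfloor\omega/2\rfloor\le n^\star<\omega(c\log A+2).$$

Thus $\max\{n^\star,1\}$ approximates $\omega$ within a factor $O(\log A)$ in randomized polynomial time. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## C Proof of Theorem 6

We use the following guarantee for EXP3-IX (Neu, 2015). Over $n$ rounds with $A\ge2$ actions and adaptively chosen gains in $[0,1]$, its regret is $O(\sqrt{An}\log(A/\delta))$ with probability at least $1-\delta$.

**Algorithm.** For each $h$, divide the visits to each pair $\{s,\bar s\}$ into stages of lengths $n_1=H$ and $n_{i+1}=\lfloor(1+1/H)n_i\rfloor$. Each state has a value $V_h(s)$, initially $L_h$, and a copy of EXP3-IX that restarts at each stage. The deployed policy consists of the current distributions of these learners. The output policy $\hat\pi$ is initially arbitrary, and $V_{H+1}=0$.

After a transition $(s,a,b,r,s')$ at step $h$, the learner at $s$ receives the gain $r+V_{h+1}(s')$ for action $a$. If $\bar s\ne s$, the learner at $\bar s$ also receives the gain $-r+V_{h+1}(\bar s')$ for action $b$. Gains use the values from the start of the episode. They lie in $[-H,H]$ and are rescaled for EXP3-IX.

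Let $\xi_n=cH\iota\sqrt{A/n}$, for a large constant $c$. At the end of a stage of length $n$, each state $s$ of the pair computes its average gain plus $\xi_n$. If this is less than $V_h(s)$, it becomes the new $V_h(s)$. In that case, $\hat\pi_h(\cdot\mid\bar s)$ is set to the average over the stage of the distributions $y_i=\pi_h^i(\cdot\mid\bar s)$, where $i$ indexes the visits.

**The values bound the gap.** By (1), a reflected transition has the law of a transition at $\bar s$. At each visit, we may draw the opponent's action and the outcomes of all of the learner's actions independently of the action it selects. The EXP3-IX bound, Azuma's inequality and a union bound then give, with probability at least $1-p/2$, for every state and completed stage,

$$\max_a\frac1n\sum_{i=1}^n\mathbb E_{b\sim y_i}\big(r_h+\mathbb P_hV_{h+1}^i\big)(s,a,b)\le(\text{average gain})+\xi_n.$$

Let $\nu$ be the mirror image of the final $\hat\pi$. Values never increase, so the final $V_{h+1}$ is at most each $V_{h+1}^i$. Applying the inequality to the last stage that lowered $V_h(s)$, backward induction gives $V_h^{\dagger,\nu}(s)\le V_h(s)$. This bound is trivial if $V_h(s)$ was never lowered.

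Put $D_h(s)=V_h(s)+V_h(\bar s)$. By (2) and monotonicity, in every episode $k$,

$$D_h^k\ge0,\qquad \mathrm{Gap}(\hat\pi)\le D_1^k(s_1). \tag{18}$$

**The values shrink.** With probability at least $1-p/2$, after every completed stage of length $n$,

$$D_h(s)\le\frac1n\sum_{i=1}^nD_{h+1}^i(s_i')+3\xi_n. \tag{19}$$

If $\bar s\ne s$, this follows by adding the two candidate values, since the rewards cancel.

If $\bar s=s$, twice the $i$-th gain equals

$$D_{h+1}^i(s_i')+\big[2r_i+V_{h+1}^i(s_i')-V_{h+1}^i(\bar s_i')\big].$$

The two seats sample independently from the same distribution. Hence $(r_i,s_i')$ and $(-r_i,\bar s_i')$ have the same conditional law, and the bracket has conditional mean zero. Azuma's inequality bounds its average by $\xi_n$, which proves (19).

**Summation.** Let $\Sigma_h=\sum_kD_h^k(s_h^k)$. Visits in first stages contribute at most $2SH^2$. Every other visit is bounded by (19) for the preceding stage, and each stage is at most $1+1/H$ times as long as its predecessor.

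Since $n_{i+1}\ge(1+\frac1{2H})n_i$, step $h$ has $O(SH\iota)$ completed stages. Their total length is at most $K$. By the Cauchy–Schwarz inequality, the square roots of their lengths sum to $O(\sqrt{SH\iota K})$. Using $D_{h+1}\ge0$, we obtain

$$\Sigma_h\le(1+1/H)\,\Sigma_{h+1}+O\Big(SH^2+\sqrt{H^3SAK\iota^3}\Big).$$

Unrolling this recursion and applying (18) gives

$$\mathrm{Gap}(\hat\pi)\le\frac{\Sigma_1}{K}=O\bigg(\frac{SH^3}{K}+\sqrt{\frac{H^5SA\iota^3}{K}}\bigg).$$

For $\epsilon\le2H$, this is at most $\epsilon$ after $K=\tilde O(H^5SA/\epsilon^2)$ episodes. For larger $\epsilon$, every policy suffices. ∎
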